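\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{algth}[thm]{Algorithm}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Direction rules that preserve the convergence of the normal-subgradient method for equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normal-subgradient method of Yen and Muu solves pseudomonotone, paramonotone, quasiconvex equilibrium problems by stepping against a unit star-subgradient $g$. We determine when $g$ can be replaced by a unit direction $D(x,g)$ that is continuous, smooth in $x$, and at an acute angle with $g$. In dimension $n\ge3$, their convergence theorem remains true for all bounded runs if and only if $D(x,g)$ is a positive multiple of $\nabla^2h(x)^{-1}g$ for a smooth function $h$ with positive definite Hessian. Every other such rule already fails on a monotone problem with a convex bifunction. In the plane there are nonlinear convergent rules, and we characterize convergence among the smooth, one-to-one, uniformly acute rules.
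\end{abstract}

\section{Introduction}
Let $C\subset\R^n$ be closed and convex, and let $f$ be a real bifunction that vanishes on the diagonal. The associated equilibrium problem is
$$
\textnormal{find } x^*\in C \textnormal{ with } f(x^*,y)\ge0 \textnormal{ for all } y\in C. \eqno(EP)
$$
This format covers minimization, variational inequalities and Nash games \cite{BO}. When $f(x,\cdot)$ is only quasiconvex, the first-order information at $x$ is a direction, namely a unit normal $g$ to the set $\{y:f(x,y)<0\}$. Building on \cite{Ki,SS}, Yen and Muu \cite{YM} studied the iteration $x^{k+1}=P_C(x^k-\alpha_kg^k)$ for pseudomonotone, paramonotone bifunctions. They proved that the iterates approach the solution set, and that they converge if only finitely many of them are solutions. Variants appear in \cite{YM2,YM3}.

The step of this method uses the Euclidean structure, but the hypotheses of the theorem do not. One may therefore hope to replace $g$ by a direction $D(x,g)$ better suited to the problem, such as a variable-metric direction or the steepest direction in another norm.

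Hessian metrics, which underlie mirror descent, are known to work for quasiconvex gradient flows \cite{ABB} and for strictly monotone games \cite{MS}. By \cite[Theorem 3.1]{ABB} they are the only metrics in which all the fields $x\mapsto x-z$ are gradients; see \cite{Ku,LWLA} for related integrability conditions. That theorem says when one Lyapunov argument applies, not when a method converges. On the negative side, particular non-Euclidean steepest descent methods fail on nonsmooth convex functions \cite{KRSJ,PKCGG,RQ}, and a non-Hessian metric can cause linear regret when the loss changes at every step \cite{BKPPV}. We know of no published necessary and sufficient condition for convergence of rules that may be both nonlinear in $g$ and dependent on $x$.

This paper gives such a condition for rules that are continuous, smooth in $x$ and at an acute angle with $g$. For $n\ge3$, the theorem of \cite{YM} holds for all bounded runs of a rule exactly when the rule is Hessian preconditioning (Theorem \ref{main}). Every other rule fails on a monotone problem with a convex bifunction. Moreover, for \emph{each} sequence of steps tending to zero, such a rule has a bounded run that stays away from the unique solution of some problem in the class of \cite{YM}. The restriction $n\ge3$ is sharp. In the plane, a smooth, one-to-one, uniformly acute rule is convergent exactly when it is odd in $g$ and certain curves close up (Theorem \ref{plane}). This yields a family of convergent rules that joins Bregman distances to the metrics of Hilbert's fourth problem.

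\section{Subdifferentials and direction rules}
Throughout, $n\ge2$, $\Sp$ is the unit sphere of $\R^n$, smooth means $C^\infty$, and $J(y_1,y_2)=(-y_2,y_1)$. Following \cite{YM}, put
\begin{align*}
L_f(x)&=\{y: f(x,y)<0\},\\
\partial_2^*f(x,x)&=\{g:\ip{g}{y-x}<0\ \ \forall y\in L_f(x)\}.
\end{align*}
The bifunction $f$ is monotone if $f(x,y)+f(y,x)\le0$, and strongly monotone if this sum is at most $-\mu\|x-y\|^2$ for some $\mu>0$. We call $f$ convex if every $f(x,\cdot)$ is convex.

\begin{defn}\label{rule}
A \emph{rule} is a continuous map $D:\R^n\times\Sp\to\Sp$ such that $D(\cdot,g)$ is smooth for each $g$ and $\ip{D(x,g)}{g}>0$. We set $D(x,tg)=D(x,g)$ for $t>0$. The rule is \emph{linear} if $D(x,g)=P(x)g/\|P(x)g\|$ for a smooth field of invertible matrices $P$. It is \emph{Hessian} if one can take $P=(\nabla^2h)^{-1}$, where $h$ is smooth and $\nabla^2h$ is positive definite.
\end{defn}

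The map $D(x,\cdot)$ is homotopic to the identity of $\Sp$, so it is onto. The next two lemmas recognize linear and Hessian rules. The first is a relative of the fundamental theorem of projective geometry.

\begin{lem}\label{lin}
Suppose that for all $x$ and all $e\ne0$ the cone
$$N_x(e)=\{g\ne0:\ip{D(x,g)}{e}>0\}$$
lies in an open half-space $\{g:\ip pg>0\}$. Then $D$ is odd in $g$. If $n\ge3$, then $D$ is linear.
\end{lem}
\begin{proof}
Fix $x$ and drop it from the notation. If $e=D(g)+D(-g)$ were nonzero, then $N(e)$ would contain both $g$ and $-g$. Hence $D$ is odd.

Each $N(e)$ is convex. Indeed, let $g_1,g_2\in N(e)$, so that $g=g_1+g_2\neq0$, and suppose $\ip{D(g)}e\le0$. For small $\epsilon>0$ the cone $N(e-\epsilon D(g))$ then contains $g_1,g_2,-g$. This is impossible, since their sum is zero.

Let $n\ge3$. Choose $e$ with $\ip{D(g)}e\ne0$ for all $g$ in a countable dense set. Then $N(e)\cup(-N(e))$ is dense. So the convex set $N(e)$ is dense in a half-space $\{\ip pg>0\}$, and therefore equals it. Thus $\Phi(g)=D(g)/\ip{D(g)}e$ maps $A=\{\ip pg=1\}$ continuously onto $A'=\{\ip ed=1\}$.

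Let $\ell$ be a nonconstant affine function on $A'$, say $\ell=\ip{e'}{\cdot}$. The sets $\{\ell\circ\Phi>t\}=A\cap N(e'-te)$ are convex. So are the sets $\{\ell\circ\Phi<t\}$, and hence the sets $\{\ell\circ\Phi\le t\}$. All of them are nonempty. It follows that the sets $\{\ell\circ\Phi>t\}$ are open half-spaces of $A$, and they are parallel because they are nested. Therefore $\ell\circ\Phi=m\circ\lambda$, where $\lambda$ is affine on $A$ and $m:\R\to\R$ is continuous, nondecreasing and onto.

Apply this to two members $\ell_1,\ell_2$ of an affine coordinate system on $A'$, and to their sum. We obtain
$$m_1\circ\lambda_1+m_2\circ\lambda_2=m\circ\lambda.$$
The linear parts of $\lambda_1,\lambda_2$ are independent, for otherwise the image of $(\ell_1\circ\Phi,\ell_2\circ\Phi)$ would be a monotone curve instead of $\R^2$. The left side depends only on $(\lambda_1,\lambda_2)$ and is nonconstant in each, so $\lambda=a\lambda_1+b\lambda_2+c$ with $ab\ne0$. This gives Pexider's equation $m_1(s)+m_2(t)=m(as+bt+c)$, whose continuous solutions are affine \cite{Ac}. Hence $\Phi$ is an affine bijection, and it extends to an invertible linear map $P$. By oddness and continuity, $D(g)=Pg/\|Pg\|$ for all $g$.

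Finally, let $x$ vary, and scale $P(x)$ so that $P(x)\mathbf 1=D(x,\mathbf 1)$, where $\mathbf 1=\sum_ie_i$. Its columns are $c_i(x)D(x,e_i)$, and the $c_i$ solve the nonsingular system $\sum_ic_iD(x,e_i)=D(x,\mathbf 1)$. So $P$ is smooth.
\end{proof}

The second lemma is a Frobenius-type computation in the spirit of \cite{Ku}. Its first step is borrowed from Milnor \cite{Mi}.

\begin{lem}\label{frob}
Let $n\ge3$, let $P$ be a smooth field of symmetric positive definite matrices, and put $Y_u(x)=P(x)u$. Suppose that the Lie brackets satisfy
\begin{equation}\label{br}
[Y_u,Y_v](x)\in\mathrm{span}\{Y_u(x),Y_v(x)\}\qquad\forall x,u,v\in\R^n.
\end{equation}
Then $\mu P^{-1}=\nabla^2h$ for some smooth functions $\mu>0$ and $h$.
\end{lem}
\begin{proof}
Write $[Y_u,Y_v]=P\,c(u,v)$, where $c$ is bilinear and skew at each point. For $u\ne0$, every nonzero vector of $\R^n/\R u$ is an eigenvector of the map induced by $c(u,\cdot)$. That map is therefore the scalar $\beta(u)=\mathrm{tr}\,c(u,\cdot)/(n-1)$. Hence $c(u,v)=\beta(u)v-\beta(v)u$.

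The forms $\eta_i=\sum_j(P^{-1})_{ij}dx_j$ satisfy $\eta_i(Y_u)=u_i$. So $d\eta_i=-\theta\wedge\eta_i$, where $\theta(Y_u)=\beta(u)$. Differentiating gives $d\theta\wedge\eta_i=0$ for all $i$, and thus $d\theta=0$ because $n\ge3$. Write $\theta=d\log\mu$. Every $\mu\eta_i$ is closed, so $\mu P^{-1}$ is a Jacobian matrix. Being symmetric, it is a Hessian.
\end{proof}

We also need a special case of the Debrunner--Flor theorem.

\begin{lem}[\cite{DF}]\label{df}
Let $B\subset\R^n$ be a closed ball and let $\Gamma\subset\R^n\times B$ be a monotone set. For each $x\in\R^n$ there is $w\in B$ such that $\Gamma\cup\{(x,w)\}$ is monotone.
\end{lem}

\section{The algorithm and its convergent rules}
We take $C=\R^n$ and return to constraints in Remark \ref{constr}. The solution set of (EP) is denoted by $S$. The hypotheses are those of \cite{YM}.

\medskip\noindent\textbf{Assumptions}
\begin{enumerate}
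\item[(A1)] $f$ is upper semicontinuous, and each $f(x,\cdot)$ is quasiconvex.
\item[(A2)] $f(x,y)\ge0$ implies $f(y,x)\le0$ (pseudomonotonicity). If $x\in S$ and $f(x,y)=f(y,x)=0$, then $y\in S$ (paramonotonicity).
\item[(A3)] $S\ne\emptyset$.
\end{enumerate}
By (A1) the set $S$ is closed, and (A2) gives
\begin{equation}\label{minty}
f(x,z)<0\qquad\forall z\in S,\ x\notin S.
\end{equation}

\begin{algth}[Normal-subgradient method with rule $D$]\label{alg}
Fix steps $\alpha_k>0$ and a point $x^0$.

\noindent\textbf{Step $k$:} Choose any $g^k\in\partial_2^*f(x^k,x^k)$. Stop if $g^k=0$. Otherwise scale $g^k$ to length one and set
$$x^{k+1}=x^k-\alpha_kD(x^k,g^k).$$
\end{algth}

A \emph{run} is an infinite sequence that this algorithm can produce. The steps are \emph{admissible} if $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

\begin{defn}
A rule is \emph{convergent} on a class of problems if every bounded run with admissible steps, on any problem of the class, has the following two properties. First, $d(x^k,S)\to0$. Second, the run converges if only finitely many iterates lie in $S$. When no class is named, we mean all problems satisfying (A1)--(A3).
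\end{defn}

By \cite{YM}, the rule $D(x,g)=g$ is convergent. The argument given there extends as follows.

\begin{prop}\label{suff}
Suppose that for each $z$ there is a function $V_z$ with locally Lipschitz gradient such that $V_z(z)=0$, $V_z>0$ elsewhere, and
\begin{equation}\label{lyap}
\ip g{x-z}>0\ \Longrightarrow\ \ip{\nabla V_z(x)}{D(x,g)}>0.
\end{equation}
Then $D$ is convergent. In particular, Hessian rules are convergent.
\end{prop}
\begin{proof}
Consider a bounded run and a point $z\in S$. If $x^k\notin S$, then $\delta_k=\ip{\nabla V_z(x^k)}{D(x^k,g^k)}$ is positive by \eqref{minty} and \eqref{lyap}, and
\begin{equation}\label{fejer}
V_z(x^{k+1})\le V_z(x^k)-\alpha_k\delta_k+c_z\alpha_k^2
\end{equation}
with $c_z$ independent of $k$.

Suppose that infinitely many iterates lie in $S$ and that $x^{m_j}\to\bar x\notin S$. Let $l_j$ be the last index before $m_j$ with $x^{l_j}\in S$. Then $l_j\to\infty$, and we may assume $x^{l_j}\to z\in S$. By \eqref{fejer},
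$$V_z(x^{m_j})\le V_z(x^{l_j+1})+c_z\sum_{k>l_j}\alpha_k^2\to0.$$
So $\bar x=z$, a contradiction. Hence $d(x^k,S)\to0$.

Suppose now that finitely many iterates lie in $S$. For each $z\in S$, \eqref{fejer} shows that $V_z(x^k)$ converges and that $\sum\alpha_k\delta_k<\infty$. Fix $z\in S$ and a subsequence along which $\delta_k\to0$ and $(x^k,g^k)\to(\bar x,\bar g)$. Then $\ip{\bar g}{\bar x-z}\le0$ by \eqref{lyap}. If $\bar x\notin S$, then \eqref{minty} and (A1) give $\epsilon>0$ with $z+\epsilon g^k\in L_f(x^k)$ for all large $k$ in the subsequence. This means $\ip{g^k}{x^k-z}>\epsilon$, a contradiction. So $\bar x\in S$. Therefore $V_{\bar x}(x^k)\to0$ and $x^k\to\bar x$.

For a Hessian rule, take the Bregman distance $V_z(x)=h(z)-h(x)-\ip{\nabla h(x)}{z-x}$, whose gradient is $\nabla^2h(x)(x-z)$.
\end{proof}

We turn to the counterexamples.

\begin{defn}
A nonempty bounded set $K$ is a \emph{trap} for $D$ if there are $z\in\R^n$ and $\delta>0$ with the following property. For all $x\in K$ and $\alpha\in(0,\delta]$, some $g\in\Sp$ satisfies
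$$\ip g{x-z}\ge\delta\quad\text{and}\quad x-\alpha D(x,g)\in K.$$
The trap is \emph{monotone} if one can take $g=v(x)/\|v(x)\|$, where $v$ is a bounded strongly monotone map on $K\cup\{z\}$ with $v(z)=0$.
\end{defn}

\begin{lem}\label{trap}
\begin{itemize}
\item[(a)] Suppose $D$ has a trap. For every positive sequence $\alpha_k\to0$ there are a problem satisfying (A1)--(A3) with $S=\{z\}$ and a bounded run with these steps such that $\inf_k\|x^k-z\|>0$.
\item[(b)] If the trap is monotone and all $\alpha_k\le\delta$, the bifunction can be chosen convex and strongly monotone.
\item[(c)] Let $\gamma$ be a periodic $C^1$ curve with $\gamma'\ne0$. Suppose that $\ip g{\gamma(t)-z}>0$ whenever $D(\gamma(t),g)=-\gamma'(t)/\|\gamma'(t)\|$. Then the image of $\gamma$ is a trap.
\end{itemize}
\end{lem}
\begin{proof}
(a) Let $\alpha_k\le\delta$ for $k\ge k_0$. Choose $x^{k_0}\in K$ and continue inside $K$ by the definition of a trap. Put $u=(x^{k_0}-z)/\|x^{k_0}-z\|$. For $k<k_0$, define $x^k=x^{k+1}+\alpha_ku$ and choose $g^k$ with $D(x^k,g^k)=u$. For these indices $\ip{g^k}u>0$. So the whole sequence is bounded and $\inf_k\ip{g^k}{x^k-z}>0$.

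For $0<\epsilon<1$ let
$$f(x,y)=\min\{0,\ \|y-z\|-\epsilon\|x-z\|\}.$$
This bifunction is continuous, nonpositive and quasiconvex in $y$. Also $f(x,x)=f(z,y)=0$, and $f(x,z)<0$ for $x\ne z$. Hence (A1)--(A3) hold with $S=\{z\}$. The set $L_f(x)$ is the open ball of radius $\epsilon\|x-z\|$ about $z$. Thus $g^k\in\partial_2^*f(x^k,x^k)$ for all $k$ when $\epsilon$ is small.

(b) Let $\mu$ be a modulus of strong monotonicity of $v$. The graph of $x\mapsto v(x)-\mu x$ is monotone and lies in $\R^n\times B$ for some closed ball $B$. Extend it to a set $\Gamma$ that is maximal among the monotone subsets of $\R^n\times B$. Then $\Gamma$ is closed, and its sections $\Gamma(x)$ are nonempty by Lemma \ref{df}. So
$$f(x,y)=\max_{w\in\Gamma(x)}\ip{w+\mu x}{y-x}$$
is upper semicontinuous, convex and strongly monotone. For $x\in K\cup\{z\}$ we have $f(x,y)\ge\ip{v(x)}{y-x}$. Hence $z\in S$, and $v(x)\in\partial_2^*f(x,x)$ on $K$. Strong monotonicity gives (A2) and $S=\{z\}$. The run that starts in $K$ and uses $v$ remains in $K$.

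(c) Given $x=\gamma(t)$ and a small $\alpha$, let $x'$ be the first later point of the curve at distance $\alpha$ from $x$. Choose $g$ with $D(x,g)=(x-x')/\alpha$. As $\alpha\to0$, this vector tends to $-\gamma'(t)/\|\gamma'(t)\|$ uniformly in $t$. By compactness, $\ip g{x-z}$ has a positive lower bound for all $t$ and all small $\alpha$.
\end{proof}

The first obstruction to convergence is nonlinearity.

\begin{prop}\label{p1}
If the hypothesis of Lemma \ref{lin} fails, then $D$ has a monotone trap.
\end{prop}
\begin{proof}
After a translation, the hypothesis fails at $x=0$ for a unit vector $e$. The convex hull of the open cone $N_0(e)$ is then $\R^n$. By Carath\'eodory's theorem,
$$-e=g_1+\dots+g_m$$
with linearly independent $g_i\in N_0(e)$. Let $W=e^\perp$ and write $g_i=u_i+t_ie$ with $u_i\in W$. Then $\sum u_i=0$. No $u_i$ vanishes: otherwise $t_i>0$, because $-e\notin N_0(e)$, and $g_i/t_i+\sum_jg_j=0$ would contradict independence. Choose $w$ with $\ip{g_i}w=-1$ for all $i$. Then $\ip ew=m>0$.

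Let $K$ be the closed unit ball of $W$, and put
$$\kappa=\min_{K\times\Sp}\ip{D(x,g)}g\in(0,1],\qquad M=\frac4\kappa\max_i\|u_i\|.$$
For $x\in K$, let $i=i(x)$ maximize $\ip{u_i}x$, and set $u(x)=u_i+Mx$. This is a subgradient of $\max_j\ip{u_j}x+\frac M2\|x\|^2$, so $u$ is strongly monotone. Since $\ip{u_i}x\ge0$, we have $u(x)\ne0$ and $\ip{u(x)}x\ge M\|x\|^2$.

The continuous function $t\mapsto\ip{D(x,u(x)+te)}e$ has a negative limit at $-\infty$ and a positive limit at $+\infty$. Let $t(x)$ be one of its zeros. There is $\rho>0$ such that, for $\|x\|\le\rho$, the function is positive at $t_{i(x)}$ and $M|\ip xw|\le\frac12$. For these $x$ we choose $t(x)<t_{i(x)}$.

Put $v(x)=u(x)+t(x)e$ and $d=D(x,v(x))$. Then $d\in W$, so
$$\kappa M\|x\|\le\kappa\|v(x)\|\le\ip d{v(x)}=\ip d{u(x)}\le\|u(x)\|.$$
Thus $v$ is bounded, and $\ip dx\ge\kappa\|x\|-\kappa/4$. Let $\alpha\le\kappa/2$. If $\|x\|\ge\frac12$, then $\|x-\alpha d\|\le\|x\|$. If $\|x\|\le\frac12$, then $\|x-\alpha d\|\le1$. In both cases $x-\alpha d\in K$.

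It remains to choose $z$. For $\|x\|\le\rho$,
$$\ip{v(x)}w=-1+M\ip xw+m\,(t(x)-t_i)\le-\tfrac12.$$
Let $z=\eta w$ with $\eta>0$. Then $\ip{v(x)}{x-z}$ is at least $\eta/2$ for $\|x\|\le\rho$, and at least $M\rho^2-\eta\|w\|\sup\|v\|$ on the rest of $K$. For small $\eta$ it therefore has a positive lower bound on $K$, so $K$ is a trap. The map $v$ is strongly monotone on $K$, because $v-u\perp W$. Since $K$ is bounded, the lower bound shows that $v$ remains strongly monotone when we set $v(z)=0$.
\end{proof}

The second obstruction is asymmetry.

\begin{prop}\label{p2}
If $D$ is linear and some $P(x)$ is not symmetric, then $D$ has a monotone trap.
\end{prop}
\begin{proof}
Let the point be $0$ and put $G=P^{-1}$. The matrix $G(0)$ has a positive definite symmetric part and a nonzero skew part. So there is an injective linear map $T:\R^2\to\R^n$ with $T^\top G(0)T=I-\beta J$ and $\beta>0$. Put $B(y)=(T^\top G(Ty)T)^{-1}$. On the annulus $A=\{\rho\le\|y\|\le6\rho\}$ and at $0$, define
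$$u(y)=Jy+\frac{\beta\|y\|}{3\rho}\,y,\qquad v(Ty)=G(Ty)TB(y)u(y).$$
We have $T^\top v(Ty)=u(y)$ and
$$\ip{u(y)-u(y')}{y-y'}\ge\frac{\beta}{6\rho}(\|y\|+\|y'\|)\|y-y'\|^2.$$
Hence $v$ is bounded and strongly monotone on $T(A)\cup\{0\}$, with $v(0)=0$.

Since $Pv=TBu$, a step from $Ty$ leads to $T(y-\tau B(y)u(y))$, where $\tau=\alpha/\|TB(y)u(y)\|$. Now
$$\ip{B(0)u(y)}y=\frac{\beta}{1+\beta^2}\Big(\frac{\|y\|}{3\rho}-1\Big)\|y\|^2,\qquad \|u(y)\|\le(1+2\beta)\|y\|.$$
For small $\rho$, the product $\ip{B(y)u(y)}y$ is therefore negative on $\rho\le\|y\|\le2\rho$ and positive on $4\rho\le\|y\|\le6\rho$. So all sufficiently short steps preserve $T(A)$, which is a monotone trap with $z=0$.
\end{proof}

The last obstruction is the failure of \eqref{br}. Until Theorem \ref{main}, let $n\ge3$, let $D$ be linear with symmetric $P$, and suppose that \eqref{br} fails. The condition depends only on the span of $u$ and $v$. After an isometry, we may thus assume that it fails at $0$ for $Y_1=Pe_1$ and $Y_2=Pe_2$. Both constructions below use the classical fact that small loops produce motion along a Lie bracket; see e.g.\ \cite{Mo}.

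\begin{prop}\label{p3}
In this situation $D$ has a trap.
\end{prop}
\begin{proof}
Write $[Y_1,Y_2](0)=P(0)c$, where $c\notin\mathrm{span}\{e_1,e_2\}$. Choose $z\perp e_1,e_2$ with $\ip cz=-1$, and let $\omega_x(v)=\ip{x-z}{P(x)^{-1}v}$. Then $\omega(Y_j)=x_j$ for $j=1,2$, and at the origin
$$d\omega(Y_1,Y_2)=P_{21}-P_{12}-\omega([Y_1,Y_2])=-1.$$
Let $\gamma_0(t)=\rho(\cos t\,Y_1(0)+\sin t\,Y_2(0))$ and $\phi=\omega_{\gamma_0}(\gamma_0')$. Then $\phi=O(\rho^2)$, and by Stokes' theorem its mean is $\bar\phi=-\rho^2/2+O(\rho^3)$. Choose $w$ with $\omega_0(w)=1$. For small $\rho$, the periodic curve
$$\gamma(t)=\gamma_0(t)+w\int_0^t(\bar\phi-\phi)$$
satisfies $\omega_\gamma(\gamma')=\bar\phi+O(\rho^3)<0$. If $D(\gamma,g)=-\gamma'/\|\gamma'\|$, then $g$ is a positive multiple of $-P^{-1}\gamma'$, and so $\ip g{\gamma-z}>0$. Lemma \ref{trap}(c) applies.
\end{proof}

We do not claim that this trap is monotone. To obtain a monotone counterexample, we make the iterates wind around the solution set and drift back and forth along it. Write $x=(y,s)\in\R^2\times\R^{n-2}$ and $r=\|y\|$. Put
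$$S_0=\{y=0\},\qquad X=y_2Y_1-y_1Y_2,\qquad Z=-y_1Y_1-y_2Y_2.$$
Vector fields act on functions by differentiation, and $\mathbf e$ is the first basis vector of $\R^{n-2}$.

\begin{lem}\label{nf}
Near $0$ there are a smooth function $V$ and a smooth map $\sigma$ into $\R^{n-2}$ such that $(y,\sigma)$ is a chart centred at $0$, $V/r^2$ lies between two positive constants, and
\begin{align*}
XV&=O(r^4),& ZV&=-r^2+O(r^3),\\
X\sigma&=V\mathbf e+O(r^4),& Z\sigma&=O(r^2).
\end{align*}
\end{lem}
\begin{proof}
Let $B(s)$ be the upper left $2\times2$ block of $P(0,s)$. Here a form of degree $j$ means a homogeneous polynomial of degree $j$ in $y$ with coefficients smooth in $s$. For such a form $Q$,
$$XQ=\mathcal LQ+O(r^{j+1}),\qquad \mathcal LQ=-\ip{BJy}{\nabla_yQ}.$$
The eigenvalues of $BJ$ are $\pm i\nu$ with $\nu=\sqrt{\det B}$. On cubic forms $\mathcal L$ has eigenvalues $\pm i\nu,\pm3i\nu$, so it is invertible. On quadratic forms it has eigenvalues $0,\pm2i\nu$, and its kernel is spanned by $Q_0=\frac12\ip{B^{-1}y}y$.

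Put $\tau(Q)=\frac12\mathrm{tr}(B\nabla_y^2Q)$ for quadratic $Q$. Then $\tau(Q_0)=1$. Also $\tau\circ\mathcal L=0$, since $\mathrm{tr}(BHBJ)=0$ for symmetric $H$. So $\mathcal L$ is invertible on $\ker\tau$. Both inverses depend smoothly on $s$.

The function $XQ_0$ is a cubic form plus $O(r^4)$. Adding a suitable cubic form to $Q_0$ gives $V$ with $XV=O(r^4)$. Moreover, $ZV=-\ip{By}{B^{-1}y}+O(r^3)$.

At points of $S_0$, project $[Y_2,Y_1]$ onto $S_0$ along $\mathrm{span}\{Y_1,Y_2\}$. This gives a vector field $\xi$ on $S_0$ with $\xi(0)\ne0$. Choose local coordinates $\psi_l(s)$, centred at $0$, with $\xi\psi_l=\delta_{l1}$.

Fix $l$. Since $B$ is invertible, we can add a linear form to $\psi_l$ to get a function $\chi$ with $Y_1\chi=Y_2\chi=0$ on $S_0$. Write $Y_i\chi=(R(s)y)_i+O(r^2)$. Then $X\chi=Q+O(r^3)$ with $Q=y_2(Ry)_1-y_1(Ry)_2$. On $S_0$ we have $Y_jY_i\chi=(RB)_{ij}$, so
$$\tau(Q)=(RB)_{12}-(RB)_{21}=[Y_2,Y_1]\chi=\xi\psi_l=\delta_{l1}.$$
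Thus $Q-\delta_{l1}Q_0\in\ker\tau$. Adding a quadratic form and then a cubic form to $\chi$ gives $\sigma_l$ with $X\sigma_l=\delta_{l1}V+O(r^4)$. Finally, $Y_i\sigma_l=O(r)$ gives $Z\sigma_l=O(r^2)$, and $(y,\sigma)$ is a chart because $\sigma=\psi$ on $S_0$.
\end{proof}

\begin{prop}\label{p4}
In the same situation there is a Lipschitz monotone operator $F$ such that $f(x,x')=\ip{F(x)}{x'-x}$ satisfies (A1)--(A3), and some bounded run with admissible steps neither meets $S$ nor converges.
\end{prop}
\begin{proof}
\textbf{Step 1: the operators.} Let $a,b$ be continuous, locally piecewise smooth functions on $(0,\infty)$ with
\begin{equation}\label{ab}
|a|\le1,\qquad 0<b\le1,\qquad r|a'|\le b,\qquad 0\le rb'\le3b.
\end{equation}
Put $F(x)=(a(r)Jy+b(r)y,\,0)$, with $F=0$ on $S_0$. The Jacobian of the planar part is bounded. On a vector $\zeta$ with radial and angular components $\zeta_r,\zeta_\theta$, its quadratic form is
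$$b\|\zeta\|^2+rb'\zeta_r^2+ra'\zeta_r\zeta_\theta\ge0.$$
So $F$ is Lipschitz and monotone. For $x\notin S_0$ and $z\in S_0$ we have $f(x,z)=-br^2<0$. Hence $S=S_0$, and (A1)--(A3) hold.

\textbf{Step 2: one iteration.} For $x^k\notin S_0$, with $r_k=r(x^k)$, consider
\begin{equation}\label{it}
x^{k+1}=x^k-r_k^2P(x^k)F(x^k)=x^k+r_k^2(aX+bZ)(x^k).
\end{equation}
This is a step of Algorithm \ref{alg} with $\alpha_k=\|x^{k+1}-x^k\|=O(r_k^3)$. Write $a_k,b_k,V_k,\sigma^k$ for the values at $x^k$. Lemma \ref{nf} and Taylor's formula give
\begin{align*}
V_k-V_{k+1}&=b_kr_k^4(1+O(r_k))+O(r_k^6),\\
\sigma^{k+1}-\sigma^k&=a_kr_k^2V_k\mathbf e+O(b_kr_k^4+r_k^6),
\end{align*}
with constants independent of $a$ and $b$. So there are $c,M_0\ge1$ and $\delta>0$ with the following properties. On the chart, $r^2/c\le V\le cr^2$. If $x^k$ lies in $U=\{0<r\le\delta,\ \|\sigma\|\le3\delta\}$ and $b_k\ge M_0r_k^2$, then $x^{k+1}$ lies in the chart, $V_{k+1}>0$, and
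\begin{gather}
\tfrac12b_kr_k^4\le V_k-V_{k+1}\le2b_kr_k^4,\label{e1}\\
\|\sigma^{k+1}-\sigma^k-a_kr_k^2V_k\mathbf e\|\le c\,(V_k-V_{k+1}).\label{e2}
\end{gather}
Fix $M=\max\{M_0,4c^2/\delta\}$. Then fix $x^0\in U$ with
$$\|\sigma^0\|+cV_0\le\delta/2,\qquad cV_0\le\min\{\delta^2,1/M\}.$$
We only use functions $b\ge\min\{1,Mr^2\}$. Put $A_m=\sum_{k<m}a_kr_k^2V_k$. As long as $|A_m|\le2\delta$, induction with \eqref{e1} and \eqref{e2} shows that $x^m\in U$, that $b_m\ge Mr_m^2$, and that
\begin{equation}\label{e3}
\|\sigma^m-A_m\mathbf e\|\le\delta/2.
\end{equation}
Moreover, each term of $A_m$ has absolute value at most $cV_0^2\le\delta/2$.

\textbf{Step 3: the drift does not stop.} Suppose that $a=(-1)^j$ and $b=Mr^2$ for all small $r$. We claim that $|A_m|\le2\delta$ cannot hold for all $m$. If it did, \eqref{e1} would give $\sum r_k^6<\infty$, and so $V_k\to0$. For large $k$ it would also give $V_{k+1}\ge(1-2Mc\,r_k^4)V_k$. Since $V_k>0$, this forces $\sum r_k^4=\infty$. Then $(-1)^jA_m\to+\infty$, a contradiction.

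\textbf{Step 4: reversing the drift.} Start with $a=1$ and $b=\min\{1,Mr^2\}$. By Step 3 there is a first index $m_0$ with $A_{m_0}\ge\delta$.

Suppose we have reached an index $m_j$ with $\delta\le(-1)^jA_{m_j}\le3\delta/2$. Let $\rho=\min_{k\le m_j}r_k$. Since $V_k$ decreases, $V_{m_j}\le c\rho^2$. We redefine $a$ and $b$ on $(0,\rho)$, which does not affect the iterates already obtained.
\begin{itemize}
\item On $[\rho',\rho]$, let $b=b(\rho)$, and let $a$ be affine in $\log r$ with $a(\rho)$ unchanged and $a(\rho')=(-1)^{j+1}$. Here $\rho'>0$ is so small that $r|a'|\le b(\rho)$.
\item On $(0,\rho']$, let $a=(-1)^{j+1}$ and $b=\max\{Mr^2,\ b(\rho)(r/\rho')^3\}$.
\end{itemize}
The conditions \eqref{ab} and $b\ge\min\{1,Mr^2\}$ are preserved.

A term of $A_m$ with $k\ge m_j$ and sign $(-1)^j$ has $r_k>\rho'$, and hence $b_k\ge M\rho^2$. While the iterates stay in $U$, \eqref{e1} bounds the total absolute value of these terms by
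$$c\sum r_k^4\le\frac{2cV_{m_j}}{M\rho^2}\le\frac{2c^2}M\le\frac\delta2.$$
So $(-1)^jA_m\le2\delta$ persists until $(-1)^{j+1}A_m$ reaches $\delta$. By Step 3 this happens at a finite first index $m_{j+1}$, and there $(-1)^{j+1}A_{m_{j+1}}\le3\delta/2$. This completes the induction.

We obtain an infinite sequence in $U$, with $\sum r_k^6<\infty$ by \eqref{e1}. The radii $\rho$ therefore tend to zero, so $a$ and $b$ stabilize on every interval $[\epsilon,\infty)$. Their limits satisfy \eqref{ab}, and the sequence obeys \eqref{it} for the corresponding $F$. By \eqref{e3}, the first coordinate of $\sigma^{m_j}$ is alternately at least $\delta/2$ and at most $-\delta/2$. So the run does not converge, which implies $\sum\alpha_k=\infty$. Finally, $\sum\alpha_k^2<\infty$ because $\alpha_k=O(r_k^3)$.
\end{proof}

Together these results give the classification.

\begin{thm}\label{main}
Let $n\ge3$, and let $D$ be a rule in the sense of Definition \ref{rule}. The following are equivalent.
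\begin{itemize}
\item[(i)] $D$ is convergent on all problems satisfying (A1)--(A3).
\item[(ii)] $D$ is convergent on those among them whose bifunction is monotone and convex.
\item[(iii)] There is a positive sequence $\alpha_k\to0$ such that, on every problem satisfying (A1)--(A3) with a unique solution $z$, every bounded run with these steps has $\inf_k\|x^k-z\|=0$.
\item[(iv)] $D$ is Hessian.
\end{itemize}
\end{thm}
\begin{proof}
Proposition \ref{suff} gives (iv)$\Rightarrow$(i), and (i) implies (ii) and (iii).

Assume (ii) or (iii). Then $D$ has no monotone trap, by Lemma \ref{trap}(b) with $\alpha_k=\delta/(k+1)$ in the first case and by Lemma \ref{trap}(a) in the second. By Proposition \ref{p1} and Lemma \ref{lin}, $D$ is linear. By Proposition \ref{p2}, $P$ is symmetric, and it is positive definite because $\ip{Pg}g>0$. Condition \eqref{br} follows from Proposition \ref{p4} under (ii), and from Proposition \ref{p3} and Lemma \ref{trap}(a) under (iii). Lemma \ref{frob} now gives (iv), since $P$ and $P/\mu$ define the same rule.
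\end{proof}

\begin{rem}\label{constr}
(i) All our counterexample runs are bounded. They remain counterexamples for a projected method when $C$ is a large ball, because the projection is never active.

(ii) Conversely, a Hessian rule is convergent for any closed convex $C$ if the step is followed by the projection onto $C$ in the inner product $H=\nabla^2h(x^k)$. For $z\in C$, the optimality condition of this projection gives, along a bounded run,
$$\ip{H(x^k-z)}{x^{k+1}-x^k}\le-\alpha_k\ip{H(x^k-z)}{D(x^k,g^k)}+O(\alpha_k^2).$$
So \eqref{fejer} holds and the proof of Proposition \ref{suff} is unchanged. Here $h$ need only be defined near $C$, and all runs are bounded if $C$ is compact.

(iii) The theorem does not cover discontinuous rules, such as the coordinatewise sign, or methods with memory.
\end{rem}

\section{The planar case and some examples}
Let $n=2$. Call a rule \emph{regular} if it is smooth on $\R^2\times\Sp$, one-to-one in $g$, and satisfies $\inf\ip{D(x,g)}g>0$. Given $z$, write $x=z+e^\ell u_\theta$ with $u_\theta=(\cos\theta,\sin\theta)$. The integral curves of the field $x\mapsto D(x,Ju_\theta)$ solve
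\begin{equation}\label{circ}
\frac{d\ell}{d\theta}=\Psi(\theta,\ell):=\frac{\ip{D(x,Ju_\theta)}{u_\theta}}{\ip{D(x,Ju_\theta)}{Ju_\theta}}.
\end{equation}
For a regular rule, $\Psi$ is smooth and bounded. We call these curves the \emph{circles} of $D$ about $z$; for $D(x,g)=g$ they are ordinary circles. A circle is \emph{closed} if $\ell$ is $2\pi$-periodic.

\begin{thm}\label{plane}
For a regular rule in the plane, each of the properties (i) and (iii) of Theorem \ref{main} holds if and only if $D$ is odd in $g$ and all its circles, about all points, are closed.
\end{thm}
\begin{proof}
If $D$ is odd, then $D(x,\cdot)$ is an odd orientation-preserving homeomorphism of $\Sp$. It maps each half-circle with ends $\pm Ju_\theta$ onto the corresponding half-circle with ends $\pm D(x,Ju_\theta)$. Thus, for $x\neq z$,
\begin{equation}\label{half}
\ip g{x-z}>0\iff\ip{D(x,g)}{u_\theta-\Psi Ju_\theta}>0.
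\end{equation}

Assume (iii), which follows from (i). Then $D$ has no trap, so it is odd by Proposition \ref{p1} and Lemma \ref{lin}. Suppose that a solution of \eqref{circ} has $\ell(2\pi)\ne\ell(0)$. Since $\Psi$ is bounded, the intermediate value theorem gives $\epsilon\ne0$ for which the solution of $\ell'=\Psi-\epsilon$ with the same initial value is $2\pi$-periodic. The resulting curve $\gamma=z+e^\ell u_\theta$ satisfies
$$\ip{-\gamma'}{u_\theta-\Psi Ju_\theta}=\epsilon e^\ell.$$
Reverse its orientation if $\epsilon<0$. By \eqref{half} and Lemma \ref{trap}(c) it is a trap, a contradiction.

Conversely, let $D$ be odd with closed circles. Let $\Lambda(\theta,\ell)$ be the value at angle $0$ of the solution of \eqref{circ} through $(\theta,\ell)$. Then $\Lambda$ is smooth and $2\pi$-periodic in $\theta$, with $\Lambda_\ell>0$ and $\Lambda_\theta=-\Psi\Lambda_\ell$. Put $V_z=e^{2\Lambda}$ and $V_z(z)=0$. Away from $z$, the gradient of $V_z$ is a positive multiple of $u_\theta-\Psi Ju_\theta$. So \eqref{half} gives \eqref{lyap}.

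The derivatives of $\Psi$ remain bounded as $\ell\to-\infty$. Hence so do $\Lambda-\ell$ and its first two derivatives. It follows that $V_z=O(\|x-z\|^2)$, $\nabla V_z=O(\|x-z\|)$ and $\nabla^2V_z=O(1)$ near $z$. So $\nabla V_z$ is locally Lipschitz, and Proposition \ref{suff} gives (i).
\end{proof}

The criterion is met by two large families.

\begin{prop}\label{fam}
The following planar rules are convergent.
\begin{itemize}
\item[(a)] Every odd regular rule with $D(Qx,Qg)=QD(x,g)$ for all orthogonal $Q$.
\item[(b)] The rule $D(x,Jv)=JE(x,v)/\|E(x,v)\|$, where
$$E(x,v)=\int_\Sp[\ip\nu v]^p\,m(\nu,\ip\nu x)\,\nu\,d\nu,\qquad [t]^p=|t|^p\,\mathrm{sgn}\,t.$$
Here $p\ge0$, and $m$ is any smooth function on $\Sp\times\R$ lying between two positive constants.
\end{itemize}
\end{prop}
\begin{proof}
(a) Measure $\theta$ from a line through $0$ and $z$. Reflection in this line, together with oddness, gives $\Psi(-\theta,\ell)=-\Psi(\theta,\ell)$. So every solution of \eqref{circ} is even. In particular $\ell(\pi)=\ell(-\pi)$, and the circle is closed.

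(b) The rule is odd, and $\ip{E(x,v)}v/\|E(x,v)\|$ has a positive lower bound for unit $v$. It is smooth, as one sees by measuring the angle of $\nu$ from $v$. It is one-to-one because $E(x,v)$ is a positive multiple of the gradient of the strictly convex norm
$$v\mapsto\Big(\int_\Sp|\ip\nu v|^{p+1}m(\nu,\ip\nu x)\,d\nu\Big)^{1/(p+1)}.$$
For $x\ne z$, the vector $E(x,x-z)$ is the gradient of
$$W_z(x)=\int_\Sp\int_{\ip\nu z}^{\ip\nu x}[t-\ip\nu z]^p\,m(\nu,t)\,dt\,d\nu.$$
So $W_z$ is constant on each circle about $z$ and strictly increasing on each ray from $z$. The circles are therefore closed.
\end{proof}

For $p=1$, the function $W_z$ is a Bregman distance and the rule is Hessian. For $p=0$, $W_z(x)$ is a measure of the set of lines separating $x$ from $z$. This is Busemann's construction of metrics with straight geodesics in Hilbert's fourth problem \cite{Bu}. We do not have an explicit list of all rules with closed circles.

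We close with three explicit examples.

\begin{exa}[The threshold $n=3$]
Let $w_i>0$ be smooth, and let $D(x,g)$ be the direction of
$$\big(w_1(x_1)g_1^3,\dots,w_n(x_n)g_n^3\big).$$
For $w_i=1$ this is steepest descent in the $\ell_{4/3}$ norm. The rule is not linear, so it is not convergent for $n\ge3$. For $n=2$, take $V_z(x)=\sum_i\int_{z_i}^{x_i}(t-z_i)^3w_i(t)^{-1}dt$ and put $t_i=g_i(x_i-z_i)$. Then \eqref{lyap} says that $t_1+t_2>0$ implies $t_1^3+t_2^3>0$. So the rule is convergent in the plane.
\end{exa}

\begin{exa}[A non-Hessian metric]
In $\R^3$, let $P^{-1}$ be the Heisenberg metric $dy_1^2+dy_2^2+(ds-y_2dy_1+y_1dy_2)^2$. The monotone operator $F=(Jy+r^2y,0)$ defines a problem satisfying (A1)--(A3), with $S=\{y=0\}$. A step $x^{k+1}=x^k-\tau_kP(x^k)F(x^k)$ gives
$$s_{k+1}=s_k+\tau_kr_k^2,\qquad r_{k+1}^2=r_k^2\big((1-\tau_kr_k^2)^2+\tau_k^2\big).$$
If $r_0>0$, then either $s_k\to\infty$, or $\sum\tau_kr_k^2<\infty$ and $\inf r_k>0$. So for every choice of positive steps and every start outside $S$, no subsequence converges to a solution.
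\end{exa}

\begin{exa}[The affine fractional problem]
The generalized variational inequality of \cite[Section 4]{YM} is built from $\varphi(x)=(A_1x+b_1)/(c^\top x+d)$, with $c^\top x+d>0$ on $C$. Suppose that $\varphi'$ is invertible there. Measuring displacements in the variables $\varphi(x)$ leads to $P=(\varphi'^\top\varphi')^{-1}$. This rule is Hessian, because
$$\nabla^2\,\frac{\|A_1x+b_1\|^2}{2(c^\top x+d)}=(c^\top x+d)\,\varphi'(x)^\top\varphi'(x).$$
With the projection of Remark \ref{constr}(ii), it is therefore convergent under (A1)--(A3).
\end{exa}

\end{document}
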